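\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Nm}{N_{\max}}
\newcommand{\nm}{n_{\min}}
\allowdisplaybreaks

\title{Exact convex relaxation of the densest submatrix problem\\ below the nuclear norm threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding the densest $m\times n$ submatrix of an $M\times N$ binary matrix in which a block of density $q$ is planted in noise of density $p$. Bombina and Ames gave a condition on $q-p$ under which a nuclear norm relaxation solves this problem exactly. Later work sharpened the condition, but that relaxation fails unless $(q-p)^2mn$ has order at least $p\max\{M,N\}$. We prove that a semidefinite relaxation of polynomial size is exact under conditions that are never more restrictive, and are weaker by a polynomial factor for many unbalanced or sparse instances. The relaxation has no penalty parameter and tolerates a monotone adversary. For dense noise, and for sparse noise with $q=O(p)$, we obtain an explicit threshold for $q-p$ and a lower bound against low-degree polynomials that matches it up to logarithmic factors.
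\end{abstract}

\section{Introduction}

The \emph{densest submatrix problem} asks for $m$ rows and $n$ columns of a binary $M\times N$ matrix whose intersection contains as many ones as possible. Its symmetric version is the \emph{densest $k$-subgraph problem}. Both are NP-hard, so one looks for classes of instances on which a convex relaxation is exact. An exact relaxation finds the optimal submatrix and also proves that it is optimal.

The standard class consists of matrices with independent entries, equal to one with probability $q$ in a hidden block and with probability $p$ elsewhere, where $0<p<q\le1$. Throughout,
\[
\Delta=q-p,\quad \sigma^2=p(1-p),\quad \Nm=\max\{M,N\}\ge3,\quad \nm=\min\{m,n\},\quad L=\log\Nm .
\]
An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(\Nm^{-5})$. Building on \cite{AV,Ames}, Bombina and Ames \cite[Theorem 3.1]{BA} showed that a nuclear norm relaxation is exact with probability tending to one if
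\begin{equation}\label{eq:BA}
\Delta\ge c\max\Big\{\sqrt{\max\{\sigma^2,q(1-q)\}\frac{L}{\nm}},\ \frac{\sigma L\sqrt{\Nm}}{\nm},\ \frac{L^{3/2}}{\nm}\Big\}.
\end{equation}
For $M=N$ and $m=n=k$, Chen and Xu \cite{CX} and Hajek, Wu and Xu \cite{HWX} analyze related programs with the middle term reduced to $\sigma\sqrt N/k$. For rectangular blocks, Olanubi, Agar and Ames \cite{OAA} obtain a middle term of order $\sigma\sqrt{\Nm L/(mn)}$ when $p\le1/2$, and allow several blocks. All of these guarantees require the signal $\Delta\sqrt{mn}$ to exceed the spectral norm $\sigma\sqrt{\Nm}$ of the noise. For the program of \cite{BA} this requirement is necessary (Theorem~\ref{thm:nuc}).

We remove the requirement by passing to a constant level of the Lasserre hierarchy \cite{Las,Par}. Theorem~\ref{thm:main} gives sufficient conditions for exactness for all $M,N,m,n,p,q$, and covers every instance satisfying \eqref{eq:BA}. Theorem~\ref{thm:sharp} reduces these conditions to one explicit threshold when the noise is dense or $q=O(p)$. Theorem~\ref{thm:low} gives a matching low-degree lower bound. For example, let $p$ be fixed and plant an $N^{1/4}\times N^{3/4}$ block in an $N\times N$ matrix. Then \eqref{eq:BA} cannot be satisfied, and the nuclear norm program needs a constant gap. Our relaxation is exact once $\Delta\ge cN^{-1/16}\log N$, and the lower bound has the same exponent.

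The closest work on higher levels of the hierarchy bounds the submatrices of pure noise. Barak et al.\ \cite{BBH} certify fourth moments of tall random matrices. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} use Schatten norms to certify sparse singular values of subgaussian matrices. Up to an arbitrarily small power of the dimension, their bound corresponds to the case $t=2$, with $p$ fixed, of our condition (C) below. Buhai, Kothari and Steurer \cite{BKS} refute unbalanced bicliques in order to find semirandom cliques, and Bhaskara et al.\ \cite{BCC} count common neighbors and small trees to approximate the densest $k$-subgraph. Our condition (B) is in the spirit of these two papers. Exactness requires more than a bound on the optimal value for noise: the bound must vanish linearly as a feasible point approaches the planted one. We prove such bounds at every order $t$, and for sparse entries.

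Our analysis borrows several tools. Repeated use of the Cauchy--Schwarz inequality over a cube goes back to Gowers \cite{Gow}, and hypercube contractions of tensors also occur in entanglement theory \cite{GJK}. Removing diagonal terms after the first such step is familiar from, e.g., \cite{GM}. The resulting matrices are graph matrices \cite{AMP}, which we bound by iterating a matrix concentration inequality as in \cite{BLNV}. The lower bound combines quiet planting \cite{BKW} with moment matching \cite{DKS,MW}. Brennan and Bresler \cite{BB} also use a monotone adversary to hide a planted signal.

Section~\ref{sec:dks} introduces the relaxation for graphs, and Section~\ref{sec:dsm} states the general results. They are proved in Sections~\ref{sec:proof} and~\ref{sec:lower}, with two lemmas deferred to the appendices.

\section{A Stronger Relaxation of the Densest $k$-Subgraph Problem}\label{sec:dks}

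Write $|x|=\sum_ix_i$. If $A$ is the adjacency matrix of an $N$-node graph, the densest $k$-subgraph problem maximizes $x^TAx$ over the common zeros of the \emph{constraint polynomials} $x_i^2-x_i$ and $|x|-k$. For an even integer $d$, a \emph{pseudoexpectation of degree $d$} is a linear functional $\pE$ on the polynomials of degree at most $d$ such that
\[
\pE[1]=1,\qquad \pE[f^2]\ge0,\qquad \pE[fg]=0
\]
for all polynomials $f$ and constraint polynomials $g$ for which the argument has degree at most $d$. Evaluation at a feasible point is a pseudoexpectation. Hence
\begin{equation}\label{eq:dks}
\max\big\{\pE[x^TAx]:\ \pE\text{ is a pseudoexpectation of degree }d\big\}
\end{equation}
is a relaxation. It is a semidefinite program of size $N^{O(d)}$.

\begin{definition}
In the \emph{planted dense $k$-subgraph model}, a $k$-set $U^*$ with characteristic vector $u$ is fixed. Pairs of distinct nodes are joined independently, with probability $q$ inside $U^*$ and $p$ otherwise. A \emph{monotone modification} of the graph adds any edges inside $U^*$ and deletes any edges not inside $U^*$.
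\end{definition}

\begin{theorem}\label{thm:graph}
For each integer $t\ge1$ there are constants $c,d$ with the following property. Suppose that $\Delta\ge c\max\{\sigma\sqrt{L/k},L/k\}$, where $L=\log N$, and that
\[
\Delta^2k^2\ge c\,\sigma^2N\qquad\text{or}\qquad
\Delta^{2t}k\ge cL\Big(1+\sigma^{2t}\sqrt N+\frac{\sigma^{2t}N}{k^t}\Big).
\]
Then w.h.p., for a graph from the planted dense $k$-subgraph model and all its monotone modifications, every optimal solution of \eqref{eq:dks} has $\pE[xx^T]=uu^T$, and $U^*$ induces the unique densest $k$-subgraph.
\end{theorem}

The first alternative is the known condition of \cite{CX,HWX}. To illustrate the second, let $p=N^{-\alpha}$ with $0<\alpha<1$ fixed, and let $q$ be constant. Taking $t\ge1/\alpha$ gives exactness for $k\ge C\log N$, whereas \cite{BA,CX,HWX,OAA} require $k=\Omega(N^{(1-\alpha)/2})$. If $\alpha=1/(2t)$ and $k\ge1/p$, a gap $\Delta\ge C(L/k)^{\alpha}$ suffices. This is the log-density threshold found for distinguishing and approximation in \cite{BCC}; see \cite{JPRX} for lower bounds.

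\section{Exact Solution of the Densest Submatrix Problem}\label{sec:dsm}

For $A\in\{0,1\}^{M\times N}$ we use variables $x_1,\dots,x_M,y_1,\dots,y_N$ and constraint polynomials $x_i^2-x_i$, $y_j^2-y_j$, $|x|-m$ and $|y|-n$. The relaxation is
\begin{equation}\label{eq:dsm}
\max\big\{\pE[x^TAy]:\ \pE\text{ is a pseudoexpectation of degree }d\big\}.
\end{equation}
It has size $\Nm^{O(d)}$ and does not involve $p$ or $q$.

\begin{definition}
In the \emph{planted dense $m\times n$-submatrix model}, an $m$-set $U^*$ of rows and an $n$-set $V^*$ of columns are fixed, with characteristic vectors $u,v$. The entries of $A$ are independent Bernoulli variables with mean $q$ on $U^*\times V^*$ and $p$ elsewhere. A \emph{monotone modification} of $A$ changes any entries in $U^*\times V^*$ to one and any other entries to zero (compare \cite{FK}). We call \eqref{eq:dsm} \emph{robustly exact} if, for $A$ and all its monotone modifications, every optimal solution has $\pE[xy^T]=uv^T$ and the planted block is the unique densest $m\times n$ submatrix.
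\end{definition}

We retain a slightly weakened form of the first and third terms of \eqref{eq:BA}:
\begin{equation}\label{eq:basic}
\Delta\ge c\max\big\{\sigma\sqrt{L/\nm},\ L/\nm\big\}.
\end{equation}
Our main theorem replaces the middle term. Define
\[
\rho=\frac{\Delta^2m}{\sigma^2},\qquad D_t=N+\sqrt{NM^t}+M^{t-1}\big(\sqrt M+\sigma^{-2}\big).
\]

\begin{theorem}\label{thm:main}
For each integer $t\ge1$ there are constants $c,d$ with the following property. Let $A$ be sampled from the planted dense $m\times n$-submatrix model. Suppose that \eqref{eq:basic} holds, together with at least one of the following:
\begin{itemize}
\item[\rm(A)] $\rho n\ge c\Nm$;
\item[\rm(B)] $\rho^tn\ge cL\big(N+m^t\sqrt N+m^t\sigma^{-2t}\big)$;
\item[\rm(C)] $t\ge2$, \ $\sigma^2M\ge1$, \ $\rho^tn\ge cL^{2t}D_t$, \ and \ $\rho\, n^{1/\lceil t/2\rceil}\ge cLM$.
\end{itemize}
Then \eqref{eq:dsm} is robustly exact w.h.p. The same holds with rows and columns interchanged.
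\end{theorem}

Condition \eqref{eq:BA}, with a large enough constant, implies \eqref{eq:basic} and (A). The polynomial gains come from (B) and (C). They cannot be obtained from the program of \cite{BA}, which after elimination of its auxiliary variable reads
\begin{equation}\label{eq:nuc}
\min\big\{\|X\|_*+\gamma\langle J-A,X\rangle:\ \langle J,X\rangle=mn,\ 0\le X\le J\big\}.
\end{equation}
Here $J$ is the all-ones matrix.

\begin{theorem}\label{thm:nuc}
Suppose that $p\le1/2$, $m\le M/10$, $n\le N/10$, and that \eqref{eq:basic} holds with a large absolute constant. If $\Delta^2mn\le p\Nm/200$, then w.h.p.\ there is no $\gamma\ge0$ for which $uv^T$ is optimal in \eqref{eq:nuc}.
\end{theorem}

We next optimize over $t$. Let $m,n\ge2$. If $m\ge\sqrt M$ or $n\ge\sqrt N$, then after transposing if necessary,
\begin{equation}\label{eq:orient}
n\ge\sqrt N,\qquad\text{and either }\ m\le\sqrt M\ \text{ or }\ M\le N.
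\end{equation}
Put $K=\min\{M,m^2\}$ and let $T$ be the least positive integer with $K^T\ge N$. Thus $T$ is bounded whenever $m\ge N^{\Omega(1)}$. Define
\begin{equation}\label{eq:star}
\rho_*=\min\Big\{\Big(\frac Nn\Big)^{1/(T-1)},\ \sqrt K\Big(\frac{\sqrt N}{n}\Big)^{1/T}\Big\},
\qquad \Delta_*=\sigma\sqrt{\rho_*/m},
\end{equation}
where the first term of the minimum is omitted if $T=1$.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:orient} and $\Delta_*\le\sigma^2$. There are constants $c,d$, depending only on $T$, such that \eqref{eq:dsm} is robustly exact w.h.p.\ whenever
\[
q-p\ge c\,\Delta_*\log\Nm .
\]
\end{theorem}

The assumption $\Delta_*\le\sigma^2$ follows from the displayed inequality whenever $\Delta\le\sigma^2L$. For large matrices it is therefore automatic if $p$ is fixed, or if $p\le1/2$ and $q=O(p)$. Table~\ref{tab} gives some examples. In its last row $\Delta_*$ is the known spectral threshold, so there is no polynomial gain.

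\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$M$&$m$&$n$&$T$&condition \eqref{eq:BA}&necessary for \eqref{eq:nuc}&$\Delta_*/\sigma$\\
\midrule
$N$&$N^{1/4}$&$N^{3/4}$&2&$N^{1/4}$&$1$&$N^{-1/16}$\\
$N^{3/4}$&$M/10$&$N^{1/2}$&2&$1$&$N^{-1/8}$&$N^{-3/16}$\\
$N^{2/5}$&$M/10$&$N^{1/2}$&3&$N^{1/10}$&$N^{1/20}$&$N^{-1/10}$\\
$N$&$N^{3/4}$&$N^{3/4}$&1&$N^{-1/4}$&$N^{-1/4}$&$N^{-1/4}$\\
\bottomrule
\end{tabular}
\caption{Required order of $(q-p)/\sigma$, ignoring logarithms, when $p\le1/2$ and $\Delta_*\le\sigma^2$.}\label{tab}
\end{table}

We now state the matching lower bound. For distributions $\PP,\QQ$ on binary matrices, let
\[
\operatorname{Adv}_\ell(\PP,\QQ)=\sup_{\deg f\le\ell}\frac{\E_\PP f}{\sqrt{\E_\QQ f^2}} .
\]
If this is $1+o(1)$, then the means of any polynomial of degree at most $\ell$ under $\PP$ and $\QQ$ differ by a vanishing fraction of its standard deviation under $\QQ$. For $\ell\gg L$, this is a standard form of evidence for computational hardness \cite{KWB}. It is not a proof of hardness against all algorithms.

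\begin{theorem}\label{thm:low}
For each integer $t\ge1$ there is $c'>0$ with the following property. Let $p\le1/2$, $0<\Delta\le p/2$, $3m\le M$ and $\ell\ge1$. Put $\rho=\Delta^2m/\sigma^2$ and $K=\min\{M,m^2\}$, and suppose that
\begin{equation}\label{eq:lowhyp}
\rho\ge1/c',\qquad \ell L\le c'pm,\qquad n\rho^{t-1}\le c'N,\qquad \lambda:=\frac{\ell^2\rho^2}{c'K}\le\frac12 .
\end{equation}
Let $\QQ$ be the law of an $M\times N$ matrix of independent Bernoulli$(p)$ entries. There is a law $\PP$ such that:
\begin{itemize}
\item[\rm(i)] $\PP$ is the law of a random monotone modification of a planted matrix with density $p+2\Delta$ in the block and $p+\Delta$ elsewhere, where $U^*$ is a uniform $m$-set and $V^*$ contains each column independently with probability $2n/N$;
\item[\rm(ii)] $\operatorname{Adv}_\ell(\PP,\QQ)\le\exp(64n^2\lambda^t/N)+1/\Nm$.
\end{itemize}
In particular, assume \eqref{eq:orient}, $\Delta_*\le\sigma^2$, $p\le 1/2$, $3m\le M$ and $n\le c'N$, with $t=T$ fixed. If
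\[
\sigma\sqrt{L/m}\le\Delta\le\Delta_*/\sqrt{\ell L},
\]
then for large $\Nm$ the hypotheses hold and $\operatorname{Adv}_\ell(\PP,\QQ)=1+O(L^{-2})$.
\end{theorem}

To interpret this, assume also \eqref{eq:basic}. By Bernstein's inequality and a union bound, w.h.p.\ a sample from $\PP$ has an $m\times n$ submatrix of density above $p+1.9\Delta$, while a sample from $\QQ$ has none above $p+0.1\Delta$. An algorithm that tolerates monotone modifications, for all block widths in $[n,3n]$, would therefore distinguish the two laws. So would any relaxation that is exact in the unmodified model. Indeed, apply the theorem to matrices of size $(M-m)\times(N-n)$, and border the given sample with $m$ planted rows and $n$ planted columns drawn from the model with $q=p+\Delta$. Under $\QQ$ the result is a sample from the planted model, so the relaxation has value below $(p+1.5\Delta)mn$ w.h.p. Under $\PP$, w.h.p.\ every upper bound on the optimum exceeds this number.

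\section{Proofs of the Recovery Guarantees}\label{sec:proof}

From here on, $C$ denotes a constant that depends only on $t$ and may change between occurrences. An event is \emph{likely} if it has probability at least $1-C\Nm^{-8}$. We use two standard estimates.
\begin{itemize}
\item[(P1)] (Bernstein's inequality.) A sum of independent variables bounded in absolute value by $\beta$, with total variance at most $\nu^2$, is likely to lie within $C(\nu\sqrt L+\beta L)$ of its mean. This holds simultaneously for $\Nm^{O(t)}$ such sums.
\item[(P2)] (\cite[Corollary 3.12 and Remark 3.13]{BvH}.) Let a matrix have at most $k\le\Nm$ rows and at most $k$ columns, and independent centered entries in $[-1,1]$ of variance at most $\nu^2$. Its spectral norm is likely to be at most $C(\nu\sqrt k+\sqrt L)$.
\end{itemize}

Our dual certificates are polynomial identities. We compute modulo the constraint polynomials and write $f\preceq g$ if $g-f$ is a sum of squares. All degrees in these identities, including those of the multiples of constraints, will be bounded in terms of $t$. Thus $f\preceq g$ implies $\pE f\le\pE g$ once $d=d(t)$ is large enough. We use the following rules without further comment.
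\begin{itemize}
\item Sums and products of polynomials $\succeq0$ are $\succeq0$. Hence $\pm f\preceq F$ and $\pm g\preceq G$ imply $\pm fg\preceq FG$, since $2(FG-fg)=(F-f)(G+g)+(F+f)(G-g)$. If $f^2=f$, then $0\preceq f\preceq1$.
\item A polynomial inequality in one variable that holds on all of $\mathbb R$ holds with $\preceq$ after substitution of a polynomial.
\item For vectors of polynomials $\alpha,\beta$, a real matrix $W$ and $\mu>0$,
\[
(\alpha^TW\beta)^2\preceq\|W\|^2\|\alpha\|^2\|\beta\|^2,\qquad
\pm2\alpha^TW\beta\preceq\|W\|\big(\mu\|\alpha\|^2+\mu^{-1}\|\beta\|^2\big).
\]
\end{itemize}

Call a pair $(\xi,\eta)$ of vectors of affine polynomials, of lengths $M$ and $N$, \emph{admissible} if $\xi_i^2=\xi_i$, $\eta_j^2=\eta_j$, $|\xi|\preceq m$ and $|\eta|\preceq n$. The main step is the following bound for pure noise.

\begin{lemma}\label{lem:noise}
For each $t\ge1$ there are constants $c_0,C_0$ with the following property. Let $Z$ be an $M\times N$ matrix of independent centered Bernoulli$(p)$ entries. Suppose that \eqref{eq:basic} and one of {\rm(A), (B), (C)} hold with $\Delta$ replaced by $\delta$ and $c$ by $c_0$. Then it is likely that all admissible pairs satisfy
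\begin{equation}\label{eq:noise}
\pm\,\xi^TZ\eta\preceq C_0\,\delta\,\big(n|\xi|+m|\eta|\big).
\end{equation}
\end{lemma}

We first deduce Theorems~\ref{thm:main} and~\ref{thm:graph} from the lemma. We then prove the lemma, and finally derive Theorem~\ref{thm:sharp}.

\subsection{Construction of the certificate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $x_i^-=u_i(1-x_i)$ and $x_i^+=(1-u_i)x_i$, so that $x=u-x^-+x^+$. Define $y^\pm$ in the same way. Then $|x^-|=|x^+|=:r$ and $|y^-|=|y^+|=:r'$. We have $m-r=\sum_{i\in U^*}x_i\succeq0$, and similarly $n-r'\succeq0$. Thus all four pairs $(x^\pm,y^\pm)$ are admissible. Put $\Gamma=nr+mr'$. Since $\E A=pJ+\Delta uv^T$ and $2rr'\preceq\Gamma$,
\begin{equation}\label{eq:signal}
u^T(\E A)v-x^T(\E A)y=\Delta(\Gamma-rr')\succeq\Delta\Gamma/2 .
\end{equation}
With $Z=A-\E A$, the noise contributes
\begin{equation}\label{eq:split}
x^TZy-u^TZv=(x^+-x^-)^TZv+u^TZ(y^+-y^-)+(x^+-x^-)^TZ(y^+-y^-).
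\end{equation}
All entries of $Z$ have variance at most $\sigma^2+\Delta$. By (P1), (P2) and \eqref{eq:basic} with $c$ large, it is likely that
\[
\|Zv\|_\infty\le\frac{\Delta n}{16},\qquad \|Z^Tu\|_\infty\le\frac{\Delta m}{16},\qquad \|Z(U^*,V^*)\|\le\frac{\Delta\sqrt{mn}}{16}.
\]
The sum of the first two terms in \eqref{eq:split} is then $\preceq\Delta\Gamma/8$. Also $(x^-)^TZy^-\preceq\Delta\Gamma/32$, by the last rule with $\mu=\sqrt{n/m}$.

The other three bilinear terms do not involve the planted block. We may therefore resample that block with density $p$ and apply Lemma~\ref{lem:noise} with $\delta=\Delta/(32C_0)$, whose hypotheses hold if $c$ is large. Each of the three terms is then $\preceq\Delta\Gamma/32$. Together with \eqref{eq:signal}, this gives
\begin{equation}\label{eq:cert}
u^TAv-x^TAy\succeq\Delta\Gamma/4 .
\end{equation}
A monotone modification adds to the left side terms $1-x_iy_j\succeq0$ from the block and terms $x_iy_j\succeq0$ from outside it. So \eqref{eq:cert} persists.

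By \eqref{eq:cert}, evaluation at $(u,v)$ is optimal in \eqref{eq:dsm}, and every optimal $\pE$ has $\pE\Gamma=0$. Since
\[
\pm(x_iy_j-u_iv_j)\preceq x_i^-+x_i^++y_j^-+y_j^+\preceq2\Gamma,
\]
we obtain $\pE[xy^T]=uv^T$. Finally, $\Gamma>0$ at every feasible binary point other than $(u,v)$, so the planted block is the unique densest submatrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The hypotheses are \eqref{eq:basic} and (A) or (B), for $M=N$ and $m=n=k$. We first extend \eqref{eq:noise} to the centered adjacency matrix $Z$ of a random graph with edge probability $p$. For a set $S$ of nodes, let $Z_S$ agree with $Z$ on $S\times S^c$ and vanish elsewhere. Then $Z=4\E_SZ_S$ for a uniform $S$. The entries on $S\times S^c$ are independent, and restrictions of admissible pairs are admissible. Hence \eqref{eq:noise} is likely for each fixed $Z_S$. By Markov's inequality, w.h.p.\ it fails for at most a fraction $N^{-3}\le\delta$ of the sets $S$. For these sets we use $\pm\xi^TZ_S\eta\preceq|\xi||\eta|\preceq k|\xi|$. Thus w.h.p.\ $Z$ satisfies \eqref{eq:noise} with $4C_0+4$ in place of $C_0$.

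Now repeat the preceding proof with $y=x$ and $v=u$. Because the diagonal is zero, the left side of \eqref{eq:signal} becomes $\Delta r(2k-r-1)\succeq\Delta kr/2$. Estimate (P2) applies to the upper and lower triangles of the planted block separately. For large $c$, the sum of the noise terms is $\preceq\Delta kr/4$, and we conclude as before.
\end{proof}

\subsection{Bounds on the noise under (A) and (B)}

We turn to Lemma~\ref{lem:noise}. Under (A), estimate (P2) gives $\|Z\|\le C\delta\sqrt{mn}$, and \eqref{eq:noise} follows from the last rule with $\mu=\sqrt{n/m}$.

For the other cases, set
\[
\theta=\delta m,\qquad \tau=\frac{\theta}{\sigma\sqrt m},\qquad s=2\lceil t/2\rceil,\qquad
\bar\xi=\frac{|\xi|}{m},\qquad \bar\eta=\frac{|\eta|}{n}.
\]
Then $\theta,\tau\ge1$ by \eqref{eq:basic}, and $\tau^2$ plays the role of $\rho$. Define
\[
w_j=\theta^{-1}\sum_i\xi_iZ_{ij},\qquad
h_{k,j}=\theta^{-k}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{l=1}^k\xi_{i_l}Z_{i_lj}.
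\]
Let $h^{(i)}_{k,j}$ be the same sum with row $i$ excluded. Since $\xi^TZ\eta=\theta\sum_j\eta_jw_j$, it suffices to prove
\begin{equation}\label{eq:goal}
\pm\frac1n\sum_j\eta_jw_j\preceq C(\bar\xi+\bar\eta).
\end{equation}
The next lemma, proved in Appendix~\ref{app:h}, lets us replace powers of $w_j$ by the multilinear sums $h_{k,j}$.

\begin{lemma}\label{lem:h}
For every realization of $Z$ and all $i,j$,
\[
w_j^{2t}\preceq C+2h_{t,j}^2,\qquad
w_j^s\preceq C+2w_j^{s-t}h_{t,j},\qquad
\big(h^{(i)}_{t-1,j}\big)^2\preceq C\big(1+w_j^{2t-2}\big).
\]
\end{lemma}

Assume (B). For a $t$-tuple $I$ of distinct rows, write $\xi^I=\prod_{i\in I}\xi_i$ and $Z_j^I=\prod_{i\in I}Z_{ij}$. Then
\[
\sum_jh_{t,j}^2=\theta^{-2t}\sum_{I,I'}\xi^I\xi^{I'}\sum_jZ_j^IZ_j^{I'} .
\]
Suppose that $I$ and $I'$ have exactly $a$ rows in common. The variables $Z_j^IZ_j^{I'}$ are independent, lie in $[-1,1]$, and have second moment at most $\sigma^{2(2t-a)}$. Their mean is $\sigma^{2t}$ if $a=t$ and zero otherwise. By (P1), it is likely that for all such pairs
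\[
\sum_jZ_j^IZ_j^{I'}\le N\sigma^{2t}\mathbf 1_{a=t}+CL\big(\sigma^{2t-a}\sqrt N+1\big).
\]
The monomials $\xi^I\xi^{I'}$ are $\succeq0$, and those with overlap $a$ have sum $\preceq C|\xi|^{2t-a}\preceq Cm^{2t-a}\bar\xi$. Moreover, $(\sigma m)^{2t-a}\le(\sigma m)^t+(\sigma m)^{2t}$ and $(\sigma m)^t\sqrt N\le N(\sigma^2m)^t+m^t$. Therefore
\[
\sum_jh_{t,j}^2\preceq CL\,\tau^{-2t}\big(N+m^t\sqrt N+m^t\sigma^{-2t}\big)\bar\xi\preceq Cn\bar\xi .
\]
By Lemma~\ref{lem:h}, $\pm\eta_jw_j\preceq\eta_j(1+w_j^{2t})\preceq C\eta_j+2h_{t,j}^2$. Summing over $j$ proves \eqref{eq:goal}.

\subsection{A bound on the noise under (C)}\label{sec:cube}

Put $\chi=Z/\sigma$, $\hat\xi=\xi/\sqrt m$ and $\zeta_j=\eta_jw_j^{s-t}$. Note that $\|\hat\xi\|^2=\bar\xi\preceq1$. Define
\[
H=\frac1n\sum_j\eta_j(1+w_j^s),\qquad f_0=\frac1n\sum_j\zeta_jh_{t,j}.
\]
Since $\pm w_j\preceq1+w_j^s$, it is enough to show that $H\preceq C(\bar\xi+\bar\eta)$. The definitions and Lemma~\ref{lem:h} give
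\begin{equation}\label{eq:H}
0\preceq H\preceq C\bar\eta+2f_0,\qquad \|\zeta\|^2\preceq nH .
\end{equation}
We have $f_0=\langle\hat\xi,g\rangle$, where $g_i=(n\tau)^{-1}\sum_j\zeta_j\chi_{ij}h^{(i)}_{t-1,j}$. Expand $\|g\|^2$ as a sum over pairs of columns $(j,j')$, and write $\|g\|^2=f_=+f_1$, where $f_=$ collects the terms with $j=j'$.

\paragraph{The diagonal part.}
By (P1) and $\sigma^{-2}\le M$, it is likely that $\sum_i\chi_{ij}^2\le CML$ for all $j$. Lemma~\ref{lem:h} then gives
\[
f_=\preceq\frac{CML}{n^2\tau^2}\sum_j\eta_j\big(1+w_j^{2s-2}\big).
\]
Every real $w$ satisfies $w^{2s-2}\le n^{1-2/s}w^s+n^{-2/s}w^{2s}$, as one sees by comparing $|w|$ with $n^{1/s}$. Also $\sum_j\eta_jw_j^{2s}\preceq n^2H^2$. Hence, by the last inequality in (C),
\begin{equation}\label{eq:diag}
f_=\preceq\frac{CML}{\tau^2n^{2/s}}(H+H^2)\preceq\varepsilon(H+H^2),
\end{equation}
where $\varepsilon$ can be made as small as we wish by increasing $c_0$.

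\paragraph{The off-diagonal part.}
For $1\le k\le t$, take the cube graph on $\{0,1\}^k$, whose edges have directions $1,\dots,k$. Attach to each vertex one pendant edge in each direction $k+1,\dots,t$. A \emph{labeling} assigns a column $j(a)$ to every vertex $a$ of the cube and a row $i(e)$ to every edge $e$. It is \emph{proper} if
\begin{itemize}
\item the $t$ edges at each vertex receive distinct rows, and
\item the two ends of each edge of direction $1$ receive distinct columns.
\end{itemize}
Set
\[
f_k=(n\tau^t)^{-2^k}\sum_{\text{proper}}\ \prod_{a}\Big(\zeta_{j(a)}\prod_{e\ni a}\chi_{i(e)j(a)}\Big)\prod_{e\text{ pendant}}\hat\xi_{i(e)} .
\]
For $k=1$ this is the polynomial $f_1$ defined above.

For $k<t$, group the terms by the rows on the pendant edges of direction $k+1$. This writes $f_k=\langle G_k,\hat\xi^{\otimes2^k}\rangle$ for a tensor $G_k$ of polynomials. Gluing two copies of the $k$-cube along these edges gives the $(k+1)$-cube, and a labeling of the latter is proper exactly when both halves are. Thus $\|G_k\|^2=f_{k+1}$, where the norm is the entrywise Euclidean norm. It follows that $f_k^2\preceq f_{k+1}$.

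At the last stage there are no pendant edges, and $f_t=(n\tau^t)^{-2^t}\Phi(\zeta)$ with
\[
\Phi(\zeta)=\sum_{\text{proper}}\ \prod_{a\in\{0,1\}^t}\Big(\zeta_{j(a)}\prod_{e\ni a}\chi_{i(e)j(a)}\Big).
\]
We prove the following estimate in Appendix~\ref{app:cube}.

\begin{lemma}\label{lem:cube}
If $t\ge2$ and $\sigma^2M\ge1$, it is likely that $\Phi(\zeta)^2\preceq\big(CL^{2t}D_t\|\zeta\|^2\big)^{2^t}$, with $\zeta$ regarded as a vector of indeterminates.
\end{lemma}

By this lemma, \eqref{eq:H} and (C), for large $c_0$ we have
\begin{equation}\label{eq:chain}
f_1^{2^t}\preceq f_2^{2^{t-1}}\preceq f_t^2\preceq\Big(\frac{CL^{2t}D_t}{n\tau^{2t}}\Big)^{2^t}H^{2^t}\preceq H^{2^t}.
\end{equation}

\paragraph{A constant bound on $H$.}
From \eqref{eq:H}, $f_0^2\preceq\|g\|^2$ and \eqref{eq:diag}, we obtain
\[
H^2\preceq C+8f_1+8\varepsilon(H+H^2).
\]
If $\varepsilon\le1/24$, then $2H\preceq1+H^2$ yields $H^2\preceq C+16f_1$. Raising this to the power $b=2^t$ and using \eqref{eq:chain} gives
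\[
H^{2b}\preceq C+Cf_1^b\preceq C+CH^b\preceq C+\tfrac12H^{2b}.
\]
Therefore $H\preceq1+H^{2b}\preceq C_1$, for a constant $C_1$ that does not depend on $\varepsilon$. By \eqref{eq:chain} again, $f_2\preceq1+f_2^{2^{t-1}}\preceq C$.

\paragraph{A linear bound on $H$.}
Regard $G_1$ as a matrix, so that $f_1=\hat\xi^TG_1\hat\xi$. Then
\[
2f_1\preceq\|\hat\xi\|^2+\|G_1\hat\xi\|^2\preceq\bar\xi(1+f_2)\preceq C\bar\xi .
\]
Also $2f_0\preceq\bar\xi+f_1+f_=$. Substituting in \eqref{eq:H}, and using \eqref{eq:diag} with $H^2\preceq C_1H$, we find
\[
H\preceq C(\bar\xi+\bar\eta)+\varepsilon(1+C_1)H .
\]
Choose $c_0$ so large that also $\varepsilon(1+C_1)\le1/2$. This proves \eqref{eq:goal} and completes the proof of Lemma~\ref{lem:noise}.\qed

\subsection{The choice of $t$}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $a_t=(N/n)^{1/t}$ and $b_t=\sqrt K(\sqrt N/n)^{1/t}$. Then $a_t\ge1$, the sequence $b_t$ is nondecreasing, and $a_t\le b_t$ exactly when $K^t\ge N$. If the minimum in \eqref{eq:star} equals $b_T$, take $t=T$. Otherwise take $t=T-1$. In both cases $\rho_*=\max\{a_t,b_t\}$, and so
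\[
n\rho_*^t=\max\{N,\sqrt{NK^t}\},\qquad \rho_*\ge\max\{1,\sqrt{KN}/n\}.
\]
The hypotheses say that $\rho\ge c^2L^2\rho_*$ and $\sigma^{-2}\le m/\rho_*$.

By \eqref{eq:orient}, $\sqrt{KN}\ge m$. Hence $\Delta_*^2\ge\sigma^2/\nm$, and $\Delta_*\ge\Delta_*^2/\sigma^2\ge1/\nm$. This gives \eqref{eq:basic}.

If $K=m^2$, then $\sigma^{-2t}\le(m/b_t)^t=n/\sqrt N\le\sqrt N$, so (B) holds. Otherwise $K=M\le N$. If $t=1$, then $n\rho_*=\Nm$ and (A) holds. For $t\ge2$ we verify (C).

First, $\sigma^2M\ge\rho_*\ge1$. Next, $M^{t-1}\le N$, so $M^{t-1/2}\le\sqrt{NM^t}$. The remaining term of $D_t$ is $M^{t-1}\sigma^{-2}\le M^t/\rho_*$. If $t=T-1$, this is at most $N$. If $t=T$, then $(n\rho_*^t)^2=NM^t$ and $\rho_*\le a_{t-1}$, whence
\[
\frac{M^t}{\rho_*}=n\rho_*^t\cdot\frac{n\rho_*^{t-1}}{N}\le n\rho_*^t .
\]
Thus $D_t\le4n\rho_*^t$. It remains to check that $\rho_*n^{1/\lceil t/2\rceil}\ge M$. For $t=2$ we have $\rho_*n\ge\sqrt{MN}\ge M$. For $t\ge3$, using $n\ge\sqrt N$,
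\[
\rho_*n^{1/\lceil t/2\rceil}\ge b_t\,n^{2/(t+1)}\ge\sqrt M\,N^{1/(t+1)}\ge\sqrt M\,M^{(t-1)/(t+1)}\ge M .
\]
Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}

\subsection{Failure of the nuclear norm relaxation}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}]
Let $A'$ be the $M'\times N'$ submatrix obtained by deleting the planted rows and columns. Let $\hat p$ be its density and $\hat q$ the density of the planted block. The hypotheses give $pMN\ge200\Delta^2mn\ge c^2L^2$. Hence by (P1) and \eqref{eq:basic}, w.h.p.\ $p/2\le\hat p\le2/3$ and $\hat q\le\hat p+2\Delta$. Put $\alpha=\min\{1,6\Delta\}$. Let $X$ vanish on the planted rows and columns, and elsewhere let
\[
X=\frac{mn}{M'N'}\Big((1-\alpha)J+\frac{\alpha}{\hat p}A'\Big).
\]
Its entries are nonnegative and sum to $mn$. Since $\Delta\ge1/\min\{M,N\}$, we have $\Delta mn\le pMN/200$. So every entry is at most $1/81+12/162<1$, and $X$ is feasible. Moreover,
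\[
\langle A,X\rangle=mn\big(\hat p+\alpha(1-\hat p)\big)\ge mn\hat q=\langle A,uv^T\rangle .
\]
Finally, $\|A'\|_*\le\sqrt{\min\{M',N'\}}\,\|A'\|_F$ gives
\[
\|X\|_*\le\frac{mn}{\sqrt{M'N'}}+\frac{6\Delta mn}{\sqrt{\hat p\max\{M',N'\}}}
\le\Big(\frac19+\frac9{\sqrt{200}}\Big)\sqrt{mn}<\|uv^T\|_* .
\]
Thus $X$ has a smaller objective value than $uv^T$ for every $\gamma\ge0$.
\end{proof}

\subsection{A block hidden from low-degree polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The constants $C$ below do not depend on $c'$, which we take small.

\emph{Construction.} Let $z\in\mathbb R^M$ be uniform among the vectors with $m$ entries equal to $2$, $2m$ entries equal to $-1$, and all others zero. Let $Q_0$ be the law of a column $a$ of independent Bernoulli$(p)$ entries, and put $\chi_i=(a_i-p)/\sigma$. Let $s_k$ be the $k$th elementary symmetric polynomial in the numbers $z_i\chi_i/\sqrt m$. The product laws $Q_\pm$ with means $p\pm\Delta z_i$ have $Q_0$-densities
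\[
\prod_i(1\pm\Delta z_i\chi_i/\sigma)=\sum_{k\ge0}(\pm\sqrt\rho)^ks_k .
\]
Put $\epsilon=4n/N$ and $\gamma=\epsilon\rho^{t-1}\le4c'$. Define
\[
\phi=1-\epsilon\sum_{k=0}^{t-1}\rho^ks_{2k}+\gamma s_{2t}.
\]
Under $Q_0$ we have $\E\phi=1-\epsilon$, and $\E\phi^2\le C$ because $\E s_k^2\le6^k$.

Let $\mathcal G$ be the event that $a$ has at most $6pm$ ones on the support of $z$. By the Chernoff bound, $Q_0(\mathcal G^c)\le e^{-pm}$. On $\mathcal G$ we have $\sum_iz_i^2\chi_i^2/m\le60$, so the power sums of orders $2,\dots,2t$ of the numbers $z_i\chi_i/\sqrt m$ are bounded. Newton's identities give $|s_k-s_1^k/k!|\le C(1+|s_1|^{k-1})$ for $1\le k\le2t$. Since $\epsilon\rho^k\le\gamma$ for $k<t$, on $\mathcal G$ we obtain
\begin{equation}\label{eq:phi}
\phi\ge1-C\gamma+\frac{\gamma s_1^{2t}}{2(2t)!}\ge\frac12+\frac{\gamma s_1^{2t}}{2(2t)!}.
\end{equation}
Let $Q_\phi$ be the probability law with $Q_0$-density proportional to $\phi\mathbf 1_{\mathcal G}$. To sample from $\PP$, draw $z$ and then draw the columns independently from
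\begin{equation}\label{eq:mix}
\tfrac\epsilon2Q_++\tfrac\epsilon2Q_-+(1-\epsilon)Q_\phi .
\end{equation}

\emph{Proof of (i).} Let $U^*=\{i:z_i=2\}$, and let $V^*$ be the set of columns drawn from $Q_+$. The entries of $U^*\times V^*$ have mean $p+2\Delta$. All other entries of columns drawn from $Q_\pm$ have mean at most $p+\Delta$. It remains to couple $Q_\phi$ below a column of independent Bernoulli$(p+\Delta)$ entries.

Let $a'$ arise from $a$ by changing $a_i$ from $0$ to $1$. Suppose that $a'\in\mathcal G$, and hence $a\in\mathcal G$. Then $s_k(a')-s_k(a)=z_is_{k-1}^{(i)}/(\sigma\sqrt m)$, where the superscript omits the $i$th variable. As above, $|s_{k-1}^{(i)}|\le C(1+|s_1(a)|^{k-1})$. By \eqref{eq:phi} and $\rho\ge1/c'$,
\[
\phi(a')-\phi(a)\le\frac{C\gamma(1+s_1(a)^{2t})}{\sigma\sqrt m}\le\frac{C\phi(a)}{\sigma\sqrt m}
\le\frac{\sqrt\rho\,\phi(a)}{2\sigma\sqrt m}\le\frac\Delta p\,\phi(a).
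\]
If $a'\notin\mathcal G$, then $Q_\phi(a')=0$. In both cases $Q_\phi(a')\le\frac{p+\Delta}{1-p}Q_\phi(a)$. So under $Q_\phi$, each coordinate equals one with conditional probability at most $p+\Delta$, given any of the others. Revealing the coordinates in order gives the coupling. The adversary, who knows $U^*$ and $V^*$, samples the rest of $z$ and the types of the other columns, and then lowers entries according to these couplings.

\emph{Proof of (ii).} Let $\Lambda_z$ be the density of \eqref{eq:mix}. Replacing the density of $(1-\epsilon)Q_\phi$ by $\phi$ gives the function
\[
\Lambda_z^0=1+\gamma s_{2t}+\epsilon\sum_{k\ge t}\rho^ks_{2k},
\qquad\text{with}\qquad \E|\Lambda_z-\Lambda_z^0|\le2\E\big[|\phi|\mathbf 1_{\mathcal G^c}\big]\le Ce^{-pm/2}.
\]
Let $\mathcal L=\E_z\Lambda_z^{\otimes N}$ and $\mathcal L^0=\E_z(\Lambda_z^0)^{\otimes N}$. The multilinear monomials in the standardized entries form an orthonormal basis of $L^2(\QQ)$. The quantity $\operatorname{Adv}_\ell$ is the norm of the projection $\mathcal L_{\le\ell}$ of $\mathcal L$ onto those of degree at most $\ell$. There are at most $(MN+1)^\ell$ of them, each bounded by $\sigma^{-\ell}\le m^{\ell/2}$. Since $pm\ge\ell L/c'$,
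\begin{equation}\label{eq:trunc}
\|\mathcal L_{\le\ell}-\mathcal L^0_{\le\ell}\|\le\big((MN+1)m\big)^{\ell/2}\Big((1+Ce^{-pm/2})^N-1\Big)\le\frac1{\Nm}.
\end{equation}

Index a monomial by its sets of rows $S_1,\dots,S_N$, one for each column. Its coefficient in $\mathcal L^0$ is
\[
\prod_j\beta_{|S_j|}\cdot\E_z\prod_j\prod_{i\in S_j}z_i,
\]
where $\beta_0=1$, $0\le\beta_{2k}\le2\epsilon(\rho/m)^k$ for $k\ge t$, and all other $\beta_k$ vanish. Let $z'$ be an independent copy of $z$. The expectation of any monomial in the products $z_iz_i'$ is a square, and so is nonnegative. Hence, for fixed sizes $|S_j|=2k_j$ with $k=\sum_jk_j\le\ell/2$, the squared coefficients sum to at most
\begin{equation}\label{eq:coef}
\prod_j\beta_{2k_j}^2\cdot\E\langle z,z'\rangle^{2k}.
\end{equation}
Given $z$, we have $\langle z,z'\rangle=2\Sigma_1-\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are sums of $m$ and $2m$ entries of $z$ sampled without replacement. The entries of $z$ are bounded by $2$, with mean zero and variance $6m/M$. By Hoeffding's theorem \cite[Theorem 4]{Hoe}, the even moments of each sum are at most those for sampling with replacement. The moment form of Bernstein's inequality then gives
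\[
\E\langle z,z'\rangle^{2k}\le\big(C\sqrt{km^2/M}+Ck\big)^{2k}\le(C\ell^2m^2/K)^k .
\]
So \eqref{eq:coef} is at most $\prod_{j:k_j>0}4\epsilon^2\lambda^{k_j}$. Summing over the $k_j$, we get
\[
\|\mathcal L^0_{\le\ell}\|^2\le\Big(1+4\epsilon^2\sum_{k\ge t}\lambda^k\Big)^N\le\exp(128n^2\lambda^t/N).
\]
With \eqref{eq:trunc}, this proves (ii).

\emph{The final assertion.} Here $L\le\rho\le\rho_*/(\ell L)$ and $\rho_*\le pm$. Thus $\Delta\le p/\sqrt L$ and $\ell L\le pm/L$. By \eqref{eq:star}, $n\rho^{T-1}\le N/L$ if $T\ge2$, and $\lambda\le(N/n^2)^{1/T}/(c'L^2)$. So \eqref{eq:lowhyp} holds for large $\Nm$, and $n^2\lambda^T/N\le(c'L^2)^{-T}$.
\end{proof}

\section{Conclusions}

The spectral norm of the noise limits the nuclear norm relaxation, but it does not limit exact convex relaxation of the densest submatrix problem. When $\Delta_*\le\sigma^2$, a constant level of the Lasserre hierarchy is exact down to the gap $\Delta_*$ of \eqref{eq:star}, up to a logarithmic factor. In the low-degree model this gap is optimal up to logarithmic factors, both for certifying optimality and for recovery against a monotone adversary. Without either requirement, simpler methods can locate the block at smaller gaps. For instance, row sums identify $U^*$ once $\Delta n\ge C(\sigma\sqrt{NL}+L)$.

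Two questions remain. For $q\gg p$, Theorem~\ref{thm:main} gives polynomial improvements, but we have no matching lower bound and do not claim that it is optimal. Also, the degree in our proof grows exponentially with $t$, so the programs are much larger than \eqref{eq:nuc}. It would be useful to find smaller programs with the same guarantees.

\appendix

\section{Proof of Lemma~\ref{lem:h}}\label{app:h}

We drop the index $j$. Each entry satisfies $Z_i^2=\sigma^2+(1-2p)Z_i$. Together with $\xi_i^2=\xi_i$, this gives the Krawtchouk recurrence
\[
h_{k+1}=\Big(w-\frac{k(1-2p)}{\theta}\Big)h_k-\frac{k\sigma^2(|\xi|-k+1)}{\theta^2}\,h_{k-1},\qquad h_0=1,\quad h_1=w .
\]
Call $f$ \emph{bounded} if $\pm f\preceq C$. Sums and products of bounded polynomials are bounded. Since $\theta\ge1$ and $0\preceq\sigma^2|\xi|/\theta^2\preceq1$, induction shows that $h_k-w^k$, for $k\le t$, is a polynomial in $w$ of degree less than $k$ with bounded coefficients.

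Let $b\le 2t$ be a positive even integer and let $P=\sum_{l<b}P_lw^l$ with $\pm P_l\preceq C_2$. The univariate inequalities $\pm w^l\le C+w^b/(2bC_2)$ and the product rule give $\pm P\preceq C+w^b/2$. Taking $P=h_t^2-w^{2t}$ and $P=w^{s-t}h_t-w^s$ proves the first two claims. Taking $P=h_k^2-w^{2k}$ also gives $h_k^2\preceq C(1+w^{2k})$.

Finally, $h_k^{(i)}=h_k-k\theta^{-1}\xi_iZ_ih_{k-1}^{(i)}$. Hence $(h_k^{(i)})^2\preceq2h_k^2+2k^2(h_{k-1}^{(i)})^2$, and the third claim follows by induction on $k$.\qed

\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Put $\kappa=1/\sigma$ and $S=\max\{\sqrt M,\kappa^2\}$. Then $|\chi_{ij}|\le\kappa$, $1\le\kappa\le\sqrt M$ and $S\le M$.

\paragraph{Reduction to a spectral norm.}
A labeling of the $t$-cube partitions its vertices into \emph{column classes} and its edges into \emph{row classes}, according to equality of labels. Properness depends only on this pattern, and there are at most $C$ patterns. It therefore suffices to bound the part $\Phi'$ of $\Phi$ that belongs to one proper pattern.

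For a row class $R$ and a column class $B$, let $\mu_{RB}$ be the number of incident pairs $(e,a)\in R\times B$. Call $(R,B)$ a \emph{link} if $\mu_{RB}\ge1$. There are at most $t2^t$ links. By properness, every link at a singleton column class has $\mu_{RB}=1$.

Let $P_0$ consist of the singleton column classes of even parity and all nonsingleton column classes. Define $Q_0$ in the same way with odd parity. Set
\[
W=\sum_\psi\ \prod_{(R,B)}\chi_{\psi(R)\psi(B)}^{\mu_{RB}}\ \mathbf e_{\psi|P_0}\mathbf e_{\psi|Q_0}^T .
\]
Here $\psi$ assigns distinct rows to the row classes and distinct columns to the column classes, and $\mathbf e_{\psi|P}$ is the standard basis vector indexed by the restriction of $\psi$ to $P$. Then $\Phi'=\alpha^TW\beta$, where $\alpha$ has entries $\prod_{B\in P_0}\zeta_{\psi(B)}$ and $\beta$ has entries $\prod_{B\in Q_0}\zeta_{\psi(B)}^{\max\{1,|B|-1\}}$. Since $\sum_j\zeta_j^{2k}\preceq\|\zeta\|^{2k}$, we have $\|\alpha\|^2\|\beta\|^2\preceq(\|\zeta\|^2)^{2^t}$. By Markov's inequality, it is enough to prove
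\begin{equation}\label{eq:W}
\big(\E\|W\|^L\big)^{1/L}\le CL^{t2^t}D_t^{2^{t-1}} .
\end{equation}

\paragraph{Decoupling.}
Color each row independently with a uniform row class, and each column with a uniform column class. Every $\psi$ respects the colors with the same probability, which is at least $1/C$. By convexity, it suffices to prove \eqref{eq:W} for each fixed coloring, with the sum restricted to those $\psi$ that respect it. The labels now range over a product set, and different links involve disjoint sets of entries of $\chi$.

At a link of multiplicity $\mu$, write $\chi_{ij}^\mu=\E\chi_{ij}^\mu+g_{ij}$. The mean is zero if $\mu=1$, and has absolute value at most $\kappa^{\mu-2}$ otherwise. Also $\E g_{ij}^2\le\kappa^{2\mu-2}$ and $|g_{ij}|\le2\kappa^\mu$. Expand the product over links, and fix one of the at most $C$ resulting terms. Call a link \emph{averaged} if it contributes its mean to this term. We may assume that averaged links have $\mu\ge2$. For sets of classes $P,Q$ and a set $\mathcal A$ of links, define
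\[
W(P,Q,\mathcal A)=\sum_\psi\ \prod_{(R,B)\in\mathcal A}g_{\psi(R)\psi(B)}\ \mathbf e_{\psi|P}\mathbf e_{\psi|Q}^T .
\]
Our term is the product of the means and $W(P_0,Q_0,\mathcal A_0)$, where $\mathcal A_0$ is the set of links that are not averaged.

\paragraph{Removal of links.}
The matrix Bernstein inequality \cite[Theorem 1.6]{Tro} states that independent centered $d_1\times d_2$ matrices $Y_k$ with $\|Y_k\|\le b$ satisfy
\[
\Pr\Big(\Big\|\sum_kY_k\Big\|\ge r\Big)\le(d_1+d_2)\exp\Big(\frac{-r^2/2}{\nu^2+br/3}\Big),
\]
where $\nu^2=\max\{\|\sum_k\E Y_kY_k^T\|,\|\sum_k\E Y_k^TY_k\|\}$. For $d_1,d_2\le\Nm^C$, integration gives
\[
\Big(\E\Big\|\sum_kY_k\Big\|^L\Big)^{1/L}\le CL(\nu+b).
\]

Fix $(R,B)\in\mathcal A$, with multiplicity $\mu$, and condition on the other links. Then $W(P,Q,\mathcal A)=\sum_{i,j}g_{ij}W_{ij}$, where the fixed matrix $W_{ij}$ collects the $\psi$ with $\psi(R)=i$ and $\psi(B)=j$. Let $P'=P\cup\{R,B\}$, $Q'=Q\cup\{R,B\}$ and $\mathcal A'=\mathcal A\setminus\{(R,B)\}$. Stacking the $W_{ij}$ vertically, horizontally, or along the diagonal gives, up to permutations and zero rows and columns,
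\[
W(P',Q,\mathcal A'),\qquad W(P,Q',\mathcal A'),\qquad W(P',Q',\mathcal A'),
\]
respectively. Writing $\|\cdot\|_{(L)}=(\E\|\cdot\|^L)^{1/L}$, we conclude that
\[
\|W(P,Q,\mathcal A)\|_{(L)}\le CL\kappa^{\mu-1}\Big(\|W(P',Q,\mathcal A')\|_{(L)}+\|W(P,Q',\mathcal A')\|_{(L)}+\kappa\|W(P',Q',\mathcal A')\|_{(L)}\Big).
\]
Call the link \emph{one-sided} in the first two terms and \emph{two-sided} in the third.

After all links have been removed, the matrix $W(P,Q,\emptyset)$ is a tensor product over the classes. A class with $k$ possible labels contributes norm at most $1$ if it lies in $P\cap Q$, at most $\sqrt k$ if it lies in exactly one of $P,Q$, and at most $k$ if it lies in neither. Here $k\le M$ for row classes and $k\le N$ for column classes. Averaged, one-sided and two-sided links cost at most $\kappa^{\mu-2}$, $\kappa^{\mu-1}$ and $\kappa^\mu$, respectively. To prove \eqref{eq:W}, it remains to show that the product of these norms and costs is always at most $D_t^{2^{t-1}}$.

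\paragraph{The cost of a row class.}
Fix one outcome, with final sets $P,Q$. Let $F$ be the set of vertices whose column class lies in exactly one of $P,Q$. These classes are singletons; the even ones lie in $P\setminus Q$ and the odd ones in $Q\setminus P$. All other column classes lie in $P\cap Q$. So the column classes contribute at most $N^{|F|/2}$. Every link at a vertex of $F$ is one-sided, costs $1$, and places its row class in the same set, $P$ or $Q$, as that vertex.

For an edge $e$, let $k_e$ be the number of its ends outside $F$. Call $e$ \emph{internal} if its ends lie in the same column class. Put
\[
\omega_e=\begin{cases}1&\text{if }k_e=0,\\ \sqrt M&\text{if }k_e=1,\\ S&\text{if $k_e=2$ and $e$ is not internal},\\ M&\text{if $e$ is internal}.\end{cases}
\]
In every case $\omega_e\ge\kappa^{k_e}$. We claim that the norm contributed by a row class $R$, times the costs of its links, is at most $\prod_{e\in R}\omega_e$. Let $k_R=\sum_{e\in R}k_e$, and let $d_R$ be the number of links from $R$ to column classes outside $F$. The multiplicities of these links sum to $k_R$.

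\emph{Case 1: $R\in P\cap Q$.} The contribution is at most $\kappa^{k_R}$, as required.

\emph{Case 2: $R$ lies in exactly one of $P,Q$.} No link at $R$ is two-sided, so the contribution is at most $\sqrt M\kappa^{k_R-d_R}$. No edge of $R$ has both ends in $F$, because those ends have opposite parity and would place $R$ in $P\cap Q$. Choose any $e\in R$. If $e$ is not internal, then $d_R\ge k_e$, so $\sqrt M\kappa^{k_e-d_R}\le\sqrt M\le\omega_e$. If $e$ is internal, then $d_R\ge1$, so $\sqrt M\kappa^{k_e-d_R}\le\sqrt M\kappa\le\omega_e$. For the other edges use $\kappa^{k_e}\le\omega_e$.

\emph{Case 3: $R\notin P\cup Q$.} All links at $R$ are averaged. Thus they have multiplicity at least two, and none meets $F$. The contribution is at most $M\kappa^{2|R|-2d_R}$. If $R$ contains an internal edge, this is at most $M\kappa^{2(|R|-1)}\le\prod_{e\in R}\omega_e$. Otherwise $d_R\ge2$ and $|R|\ge2$, and it is at most $M\kappa^{2(|R|-2)}\le S^{|R|}$. This proves the claim.

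\paragraph{The total cost.}
Let $f=|F|$ and $b=2^{t-1}$. Let $z$ be the number of noninternal edges with both ends outside $F$. The cube is $t$-regular, so $\sum_ek_e=t(2b-f)$. The total is therefore at most
\[
N^{f/2}\prod_e\omega_e=N^{f/2}M^{t(2b-f)/2}(S/M)^z .
\]
If $f\ge b$, this is at most $N^{f-b}(\sqrt{NM^t})^{2b-f}\le D_t^b$.

Suppose that $f<b$. The $b$ edges of direction $1$ form a perfect matching, and by properness none of them is internal. At most $f$ of them meet $F$, so $z\ge b-f$. The total is then at most
\[
\big(\sqrt{NM^t}\big)^f\big(M^{t-1}S\big)^{b-f}\le D_t^b .
\]
This proves \eqref{eq:W} and the lemma.\qed

\end{document}
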